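\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ti}{{2\to\infty}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\hF}{\hat{\mathcal{F}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Short Proof of Exact Community Recovery\\ Using DeepWalk and Node2vec}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepWalk and node2vec, in their matrix factorization form, embed a network by the
leading eigenvectors of the entry-wise logarithm of a random-walk co-occurrence
matrix. Zhang and Tang bounded the error of this embedding for stochastic
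blockmodels, uniformly over the vertices, and deduced that $K$-means or $K$-medians
recovers the communities exactly. We give a short proof of their theorem with the
same rates. The key point is that the transition probabilities of the walk need only
be bounded from below. One can therefore discard the walks that revisit a vertex and
apply Janson's inequality once, for dense and sparse graphs alike. The proof also
covers sparser graphs. For edge probabilities of order $n^{-\beta}$ and a window
starting at $t_L$, it gives exact recovery when $\beta<(t_L-1)/t_L$, in place of
$\beta<(t_L-2)/t_L$. This confirms a conjecture of Zhang and Tang.
\end{abstract}

\section{Introduction}

Communities in a network are often found by representing the vertices as points in a
Euclidean space and clustering the points. DeepWalk \cite{deepwalk} and node2vec
\cite{node2vec} learn such a representation from how often two vertices appear close
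together along a random walk.

Work in machine learning has identified the matrix that these algorithms implicitly
factorize: it is the entry-wise logarithm of a normalized sum of powers of the
transition matrix \cite{levy,qiu}. Work in statistics has shown that eigenvectors of
Laplacian and adjacency matrices recover the blocks of a stochastic blockmodel
\cite{rohe,lyzinski}. Zhang and Tang \cite{ZT} joined these two lines. Their main
theorem \cite[Theorem~4]{ZT} bounds the error of the factorization-based embedding in
the Frobenius and $2\to\infty$ norms and concludes that every vertex is classified
correctly.

Barot, Bhamidi and Dhara \cite{barot} study the same embedding through high moments
of walk counts, which requires a detailed enumeration of backtracking walks. Their
guarantee allows $o(n^{1/2})$ misclassified vertices. Davison, Morgan and Ward
\cite{davison} prove weak consistency for minimizers of the node2vec loss, and Harker
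and Bhaskara \cite{harker} prove approximate recovery for gradient descent. We know of
no proof of the exact recovery theorem other than the one in \cite{ZT}.

\subsection{Contributions of the current paper}

We give a short proof of \cite[Theorem~4]{ZT}. The original proof rests on two-sided
bounds for every entry of every relevant power of the transition matrix. These come
from long expansions, with separate arguments for dense and sparse graphs and for
several ranges of the power, and from a spectral norm bound for random matrices
\cite{lupeng}. We need none of this. Our argument has three steps.
\begin{enumerate}
\item A transition probability is a sum of nonnegative terms, one for each walk.
Keeping only the self-avoiding walks and applying Janson's inequality bounds it from
below.
\item Transition probabilities sum to one, so their total excess over the population
values equals their total deficit. The lower bound thus gives an $\ell_1$ bound. It
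also keeps the entries away from zero, so the $\ell_1$ bound survives the logarithm.
\item An $\ell_1$ bound on each row of a symmetric perturbation controls each row of
the eigenvectors.
\end{enumerate}
The only results we use without proof are the inequalities of Chernoff, Harris and
Weyl, which are stated where they are needed.

The individual tools are known. Janson's inequality \cite{janson} is a standard way to
count paths between given vertices; see Spencer \cite{spencer}. Passing from a
one-sided estimate on a convenient family of paths to a total variation bound is
familiar from the study of mixing on random graphs \cite{LS,BCS}. The third step is
\cite[Theorem~4.2]{cape}, which is also used in \cite{ZT}; see \cite{fan} for an
earlier bound of this type. The final clustering argument is standard
\cite{lyzinski,lei}. Our contribution is the observation that the first two steps can
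replace the whole concentration analysis of \cite{ZT}, at no cost in the rates.

Section~\ref{sec:model} describes the model and the embedding.
Section~\ref{sec:theory} states the results and compares them with \cite{ZT}, and
Section~\ref{sec:disc} discusses their limits. All proofs are in the two appendices.

\subsection{Notation}

For a matrix $M$, we write $\|M\|$ for the spectral norm, $\|M\|_\F$ for the Frobenius
norm, $\|M\|_\infty$ for the largest $\ell_1$ norm of a row, and $\|M\|_\ti$ for the
largest $\ell_2$ norm of a row. Its $i$th row is $M_i$, its $k$th largest singular
value is $\sigma_k(M)$, and the sum of its entries is $|M|$. Logarithms of matrices are
entry-wise. The set of $d\times d$ orthogonal matrices is $\mathbb{O}_d$.

The positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and
$\asymp$, depend only on the fixed parameters of the model and may change from line to
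line. We take $n$ to be large. An event holds with high probability (whp) if it has
probability $1-O(n^{-4})$, which meets the convention of \cite{ZT}.

\section{Summary of node2vec and SBM}\label{sec:model}

\subsection{Node2vec and matrix factorization}

Let $A=[a_{ij}]$ be the adjacency matrix of an undirected loop-free graph on
$[n]=\{1,\dots,n\}$. Let $d_i=\sum_j a_{ij}$, $D_A=\mathrm{diag}(d_1,\dots,d_n)$ and
$\hat W=AD_A^{-1}$. As in \cite{ZT}, both bias parameters of node2vec are set to one,
so that its walks are the simple random walks used by DeepWalk.

Fix a walk length $L$, a window $2\le t_L\le t_U<L$ and a negative sampling ratio
$\kappa>0$. Put
\[
f(x)=\frac1\gamma\sum_{t=t_L}^{t_U}(L-t)x^t,\qquad \gamma=\sum_{t=t_L}^{t_U}(L-t).
\]
(Any other positive value of $\gamma$ can be absorbed into $\kappa$.) The matrix to be
factorized is
\begin{equation}\label{eq:Mtilde}
\tilde M_0=\log\Big\{\frac{2|A|}{\kappa}D_A^{-1}\hat Q\Big\},\qquad \hat Q=f(\hat W).
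\end{equation}
It is \emph{well defined} if all degrees and all entries of $\hat Q$ are positive. It
is then symmetric, because each $D_A^{-1}\hat W^t$ is. The $d$-dimensional embedding
$\hF$ is the $n\times d$ matrix of orthonormal eigenvectors of $\tilde M_0$ for its $d$
eigenvalues of largest modulus. Communities are estimated by minimizing
\begin{equation}\label{eq:cluster}
\sum_{i=1}^n\|\hF_i-z_{\hat\tau(i)}\|^\alpha
\end{equation}
over labels $\hat\tau:[n]\to[K]$ and centers $z_1,\dots,z_K$, with $\alpha=2$ for
$K$-means and $\alpha=1$ for $K$-medians.

\subsection{Stochastic blockmodel}

In the stochastic blockmodel (SBM) \cite{holland}, vertex $i$ belongs to a block
$\tau(i)\in[K]$, and block $k$ has $n_k$ vertices. Let $Z\in\{0,1\}^{n\times K}$ be the
membership matrix, let $B_0$ be a symmetric nonnegative $K\times K$ matrix, and let
\[
P=[p_{ij}]=\rho_nZB_0Z^\top .
\]
The $a_{ij}$ with $i<j$ are independent Bernoulli variables with means $p_{ij}$. Put
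$p_i=\sum_jp_{ij}$, $D_P=\mathrm{diag}(p_1,\dots,p_n)$ and $W=PD_P^{-1}$. The
population version of \eqref{eq:Mtilde} is
\begin{equation}\label{eq:M}
M_0=\log\Big\{\frac{2|P|}{\kappa}D_P^{-1}Q\Big\},\qquad Q=f(W).
\end{equation}
Since $f(1)=1$, every column of $\hat Q$ and of $Q$ is a probability vector.

\begin{assumption}\label{as}
The parameters $K,B_0,L,t_L,t_U,\kappa$ and the proportions $\pi_k=n_k/n>0$ do not
depend on $n$. The matrix $M_0$ is well defined, and $n^{-\beta}\lesssim\rho_n\le1$ for
some $\beta\in[0,1)$.
\end{assumption}

This contains the setting of the proofs in \cite{ZT}, where all entries of $B_0$ are
positive and $M_0$ is automatically well defined. Remark~\ref{rk:dc} treats varying
proportions and degree corrections.

\section{Theoretical analysis}\label{sec:theory}

All our bounds are expressed through the single quantity
\begin{equation}\label{eq:delta}
\delta_n=\Big\{\frac{\log n}{n\rho_n}+\frac{n\log n}{(n\rho_n)^{t_L}}\Big\}^{1/2}.
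\end{equation}
Note that $\delta_n\to0$ whenever $\beta<(t_L-1)/t_L$.

\subsection{Entry-wise lower bound for $\hat W^t$ and concentration of $\tilde M_0$}

The first result contains all the probability in the proof.

\begin{theorem}\label{th:lower}
Suppose that Assumption~\ref{as} holds and $\delta_n\to0$. Then whp, for all
$i,j\in[n]$ and $t_L\le t\le t_U$,
\begin{equation}\label{eq:lower}
\Big|\frac{d_i}{p_i}-1\Big|\le C\delta_n
\qquad\text{and}\qquad
(\hat W^t)_{ij}\ge (W^t)_{ij}-\frac{C\delta_n}{n}.
\end{equation}
\end{theorem}

The second is a deterministic consequence of \eqref{eq:lower}.

\begin{theorem}\label{th:rows}
Under the conditions of Theorem~\ref{th:lower}, whp $\tilde M_0$ is well defined and
\[
\|\tilde M_0-M_0\|_\infty\le Cn\delta_n .
\]
\end{theorem}

\subsection{Subspace perturbations and exact recovery}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as} holds and $\delta_n\to0$. Let $d=\mathrm{rk}(M_0)$,
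and let $U$ be an $n\times d$ matrix of orthonormal eigenvectors for the nonzero
eigenvalues of $M_0$. Then whp
\begin{equation}\label{eq:main}
\min_{T\in\mathbb{O}_d}\|\hF T-U\|_\F\le C\delta_n,
\qquad
\min_{T\in\mathbb{O}_d}\|\hF T-U\|_\ti\le \frac{C\delta_n}{n^{1/2}} .
\end{equation}
This applies in particular in the following regimes.
\begin{itemize}
\item[(i)] If $\rho_n\asymp1$, then $\delta_n\lesssim n^{-1/2}\log^{1/2}n$.
\item[(ii)] If $\beta<1/2$, then $\delta_n\lesssim n^{-1/2}\rho_n^{-1}\log^{1/2}n$.
\item[(iii)] If $\beta\le(t_L-2)/(t_L-1)$, then
$\delta_n\lesssim(n\rho_n)^{-1/2}\log^{1/2}n$.
\end{itemize}
Moreover, if no two rows of $B_0$ are proportional, then whp $K$-means and $K$-medians
applied to the rows of $\hF$ recover the block of every vertex, up to a permutation of
the labels.
\end{theorem}

\begin{remark}
Items (i)--(iii) give the six bounds of \cite[Theorem~4]{ZT}, where (iii) is stated
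under the stronger condition $\beta<(t_L-3)/(t_L-1)$. In \cite[Remark~6]{ZT}, exact
recovery is extended to $\beta<(t_L-2)/t_L$, and it is conjectured that this condition
is not necessary. Theorem~\ref{th:main} confirms this, since $\beta<(t_L-1)/t_L$
suffices. For $t_L\ge3$, the latter range is reached in \cite{barot} only for walks
that are biased against backtracking, and only for almost exact recovery.
\end{remark}

\begin{remark}
The bounds \eqref{eq:main} need no identifiability condition, but any recovery
statement does. Zhang and Tang introduce theirs within the proof. They take a generic
$B_0$ with distinct rows in order to argue that different blocks give different rows
of $M_0$. By Lemma~\ref{lem:pop} below, our condition on $B_0$ is \emph{equivalent} to
this property of $M_0$, so it is exactly what their argument uses. It holds for almost
every $B_0$ and for every invertible $B_0$. Distinct rows alone are not enough. If
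$B_0=xx^\top$ for a positive vector $x$, then all entries of $M_0$ equal
$\log(2/\kappa)$. All rows of $U$ then agree, and for $\kappa=2$ the embedding has
dimension zero.
\end{remark}

\begin{remark}\label{rk:dc}
The proof applies equally to the degree-corrected model of \cite[Remark~7]{ZT} and to
block proportions that merely converge, as long as the eigenvalue bound
$\sigma_d(M_0)\asymp n$ used in \cite{ZT} persists. Appendix~\ref{app:dc} gives the
precise statement.
\end{remark}

\section{Discussion}\label{sec:disc}

Suppose that $\rho_n\asymp n^{-\beta}$, so that whp all degrees are of order $n\rho_n$.
\begin{enumerate}
\item We bypass the two-sided entry-wise estimates of \cite{ZT}, and their Frobenius
bound on $\tilde M_0-M_0$, and do not reprove them. In fact entry-wise concentration
fails in part of our range. For even $t$,
\[
(\hat W^t)_{ii}\ge\{(\hat W^2)_{ii}\}^{t/2}\ge(\max_kd_k)^{-t/2},
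\]
which is much larger than $(W^t)_{ii}=O(1/n)$ once $\beta>(t-2)/t$. Such entries are
harmless here because they carry little total mass.
\item The exponent $(t_L-1)/t_L$ cannot be improved when $t_U=t_L$. If
$\beta>(t_U-1)/t_U$, each column of $\hat Q$ has only $O((n\rho_n)^{t_U})=o(n)$ nonzero
entries, so $\tilde M_0$ is not well defined; compare \cite[Theorem~3.1]{barot}.
\item Like the theorem of \cite{ZT}, our result does not cover windows with $t_L=1$,
biased walks, or embeddings trained by gradient descent.
\end{enumerate}

\appendix

\section{Proofs of the main results}

We use three lemmas, all proved in Appendix~\ref{app:lemmas}. The first is Janson's
inequality with weights \cite[Remark~3]{RW}.

\begin{lemma}\label{lem:janson}
Let $X=\sum_vw_vI_v$ be a finite sum in which $w_v\ge0$ and each $I_v$ is the product
of a nonempty subfamily of one family of independent Bernoulli variables. Write
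$u\sim v$ if $I_u$ and $I_v$ have a common factor; in particular $v\sim v$. Suppose that
$V>0$ and $\sum_v\sum_{u\sim v}w_uw_v\E[I_uI_v]\le V$. Then for $x>0$,
\[
\PP(X\le\E X-x)\le\exp\{-x^2/(2V)\}.
\]
\end{lemma}

The second describes the population matrices.

\begin{lemma}\label{lem:pop}
Under Assumption~\ref{as}, $Q_{ij}\asymp1/n$ for all $i,j$, and $M_0=Z\Xi Z^\top$ for a
$K\times K$ matrix $\Xi$ that does not depend on $n$. Two rows of $\Xi$ are equal if and
only if the corresponding rows of $B_0$ are proportional.
\end{lemma}

The third is \cite[Theorem~4.2]{cape}, up to the value of the constant.

\begin{lemma}\label{lem:pert}
Let $M$ and $E$ be symmetric, with $\mathrm{rk}(M)=d\ge1$ and
$\|E\|_\infty\le\sigma_d(M)/4$. Let $U$ and $\hat U$ consist of orthonormal eigenvectors
of $M$ and $M+E$ for their $d$ eigenvalues of largest modulus. Then
\[
\min_{T\in\mathbb{O}_d}\|\hat UT-U\|_\ti\le\frac{8\|E\|_\infty}{\sigma_d(M)}\|U\|_\ti .
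\]
\end{lemma}

\subsection{Proof of Theorem~\ref{th:lower}}

Write $\rho=\rho_n$ and $\delta=\delta_n$, and note that $\delta\ge n^{-1/2}$ and
$n\rho\to\infty$. The only properties of $P$ that we use are
\begin{equation}\label{eq:P}
p_{ij}\lesssim\rho,\qquad p_i\asymp n\rho .
\end{equation}
They show that the entries of $W$ are $O(1/n)$. So are those of $W^t=WW^{t-1}$, because
the columns of $W^{t-1}$ are probability vectors.

Chernoff's inequality for sums of independent Bernoulli variables gives
$\PP(|d_i-\E d_i|>\epsilon\E d_i)\le2\exp(-\epsilon^2\E d_i/3)$ for $0<\epsilon\le1$.
Here $\E d_i=p_i-p_{ii}=p_i\{1+O(1/n)\}$ and $\delta^2p_i\gtrsim\log n$. Taking
$\epsilon$ to be a large multiple of $\delta$ and summing over $i$ proves the first
part of \eqref{eq:lower}.

\step{Step 1 (Discarding walks).}
Fix $i$, $j$ and $t$. For a sequence of vertices $v=(v_0,\dots,v_t)$ with $v_0=i$ and
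$v_t=j$, put
\[
I_v=\prod_{s=1}^ta_{v_{s-1}v_s},\qquad
w_v=\prod_{s=1}^t\frac1{p_{v_s}}\lesssim(n\rho)^{-t}.
\]
Call $v$ \emph{simple} if its interior vertices $v_1,\dots,v_{t-1}$ are distinct and lie
outside $\{i,j\}$. Let $X=\sum_{v\text{ simple}}w_vI_v$. The entry $(\hat W^t)_{ij}$ is
the sum over all $v$ of the nonnegative terms $I_v\prod_{s=1}^td_{v_s}^{-1}$. Hence,
when the degree bound holds,
\begin{equation}\label{eq:discard}
(\hat W^t)_{ij}\ge(1-C\delta)X .
\end{equation}

A simple $v$ is a path or a cycle with $t$ distinct edges, except when $t=2$ and $i=j$.
In that case we replace $I_v=a_{iv_1}^2$ by $a_{iv_1}a'_{iv_1}$, where $A'$ is an
independent copy of $A$, and regard the two factors as different edges. This can only
decrease $X$, so \eqref{eq:discard} remains true. In every case, $I_v$ is now a product
of $t$ independent variables and $\E I_v=\prod_sp_{v_{s-1}v_s}$.

\step{Step 2 (Bounding the mean).}
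The sum of $w_v\prod_sp_{v_{s-1}v_s}$ over all $v$ is $(W^t)_{ij}$. Each term is
$O(n^{-t})$, and only $O(n^{t-2})$ sequences are not simple. Therefore
\begin{equation}\label{eq:mean}
\E X\ge(W^t)_{ij}-Cn^{-2}.
\end{equation}

\step{Step 3 (Bounding the overlaps).}
Fix a simple $v$, and consider the simple $u$ that share exactly $k\ge1$ edges with it.
For these, $\E[I_uI_v]\lesssim\rho^{2t-k}$. If $k=t$, all vertices of $u$ lie on $v$, so
there are $O(1)$ choices of $u$. If $k<t$, pick an edge of $u$ that is not shared. From
each shared edge, take the endpoint that is nearer to the picked edge in the sequence
$u$. This gives $k$ different interior vertices of $u$ that lie on $v$, so there are
$O(n^{t-1-k})$ choices of $u$. Since there are at most $n^{t-1}$ choices of $v$,
\begin{align*}
\sum_v\sum_{u\sim v}w_uw_v\E[I_uI_v]
&\lesssim\frac{n^{t-1}}{(n\rho)^{2t}}
\Big(\sum_{k=1}^{t-1}n^{t-1-k}\rho^{2t-k}+\rho^t\Big)\\
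&=\frac1{n^2}\Big(\sum_{k=1}^{t-1}\frac1{(n\rho)^k}+\frac n{(n\rho)^t}\Big)
\lesssim\frac{\delta^2}{n^2\log n}.
\end{align*}
By Lemma~\ref{lem:janson}, $\PP(X\le\E X-C\delta/n)\le n^{-6}$ for a large enough $C$.
Take a union bound over the $O(n^2)$ triples $(i,j,t)$. Together with
\eqref{eq:discard} and \eqref{eq:mean}, it shows that whp
\[
(\hat W^t)_{ij}\ge(1-C\delta)\{(W^t)_{ij}-C\delta/n\}\qquad\text{for all }i,j,t.
\]
Since $(W^t)_{ij}=O(1/n)$, the second part of \eqref{eq:lower} follows. \qed

\subsection{Proof of Theorem~\ref{th:rows}}

Assume \eqref{eq:lower}. Averaging over $t$ gives $\hat Q_{ij}\ge Q_{ij}-C\delta_n/n$.
As $Q_{ij}\asymp1/n$ and $\delta_n\to0$, all entries of $Q$ and $\hat Q$ are at least
$c/n$. In particular $\tilde M_0$ is well defined. The $j$th columns of $Q$ and $\hat Q$
both sum to one, so
\[
\sum_i|\hat Q_{ij}-Q_{ij}|=2\sum_i\max\{Q_{ij}-\hat Q_{ij},0\}\le2C\delta_n .
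\]
The logarithm has Lipschitz constant $n/c$ on $[c/n,\infty)$, and so
$\sum_i|\log\hat Q_{ij}-\log Q_{ij}|\lesssim n\delta_n$. Finally,
\[
(\tilde M_0-M_0)_{ij}
=\log\frac{\sum_kd_k}{\sum_kp_k}-\log\frac{d_i}{p_i}+(\log\hat Q_{ij}-\log Q_{ij}),
\]
and the first two terms are $O(\delta_n)$ by the degree bound. Thus every column of
$\tilde M_0-M_0$ has $\ell_1$ norm $O(n\delta_n)$. By symmetry, so does every row. \qed

\subsection{Proof of Theorem~\ref{th:main}}

We work on the event of Theorem~\ref{th:rows}.

\step{Step 1 (Bounding the embedding error).}
There is nothing to bound if $d=0$. Otherwise Lemma~\ref{lem:pop} gives
\[
\sigma_d(M_0)\ge\sigma_d(\Xi)\min_kn_k\gtrsim n,\qquad\|M_0\|\lesssim n.
\]
The columns of $U$ lie in the range of $Z$, so its rows are constant on each block.
Since $\|U\|_\F^2=d\le K$, it follows that $\|U\|_\ti\lesssim n^{-1/2}$. Apply
Lemma~\ref{lem:pert} with $M=M_0$ and $E=\tilde M_0-M_0$, for which
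$\|E\|_\infty\lesssim n\delta_n=o(n)$. This proves the second bound in \eqref{eq:main}.
The first follows from $\|\cdot\|_\F\le n^{1/2}\|\cdot\|_\ti$.

Since $t_L\ge2$, we have $\delta_n^2\le2\log n/(n\rho_n^2)$, which gives (i) and (ii). In
(iii) we have $(n\rho_n)^{t_L-1}\gtrsim n$, so the second term in \eqref{eq:delta} is at
most a constant times the first.

\step{Step 2 (Exact recovery).}
Let $T$ attain the second minimum in \eqref{eq:main}. Write $y_i$ and $h_{\tau(i)}$ for
the $i$th rows of $n^{1/2}\hF$ and $n^{1/2}UT^\top$, so that
$\|y_i-h_{\tau(i)}\|\le C\delta_n$ for all $i$. By Lemma~\ref{lem:pop}, the rows of
$\Xi$ are distinct. As $M_0=UU^\top M_0$, for $\tau(i)\ne\tau(j)$ we get
\[
\|h_{\tau(i)}-h_{\tau(j)}\|=n^{1/2}\|U_i-U_j\|
\ge n^{1/2}\,\frac{\|(M_0)_i-(M_0)_j\|}{\|M_0\|}\ge c .
\]
Consider any minimizer of \eqref{eq:cluster}, rescaled to the points $y_i$. Its cost is
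$O(n\delta_n^\alpha)$, because the labels $\tau$ and centers $h_k$ achieve this. Block
$k$ has $n_k\asymp n$ points, so one of them is within $O(\delta_n)$ of its center. Hence
some center is within $O(\delta_n)$ of $h_k$. Since the $h_k$ are $c$-separated and
$\delta_n\to0$, these $K$ centers are distinct, and so they are all the centers. Each
$y_i$ is therefore within $O(\delta_n)$ of the center near $h_{\tau(i)}$, and at distance
at least $c/2$ from the others. A minimizer assigns every point to a nearest center, so
$\hat\tau=\tau$ up to a permutation. \qed

\section{Additional proofs}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:janson}}

This is the argument of \cite[Theorem~2.14]{JLR}. It uses Harris's inequality
\cite{harris}: if $g$ and $h$ are decreasing functions of independent Bernoulli
variables, then $\E[gh]\ge\E[g]\E[h]$.

Let $\psi(s)=\E e^{-sX}$ for $s\ge0$, and let $Y_v=\sum_{u\sim v}w_uI_u$. We may assume
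that every $\E I_v$ is positive. Conditioning on $I_v=1$ fixes the factors of $I_v$ and
leaves the other variables independent. Both $Y_v$ and $X-Y_v$ are increasing in those
variables, and $X-Y_v\le X$ is independent of $I_v$. Hence
\[
\E[e^{-sX}\mid I_v=1]\ge\E[e^{-sY_v}\mid I_v=1]\,\psi(s)
\ge\big(1-s\E[Y_v\mid I_v=1]\big)\psi(s).
\]
Multiplying by $w_v\E I_v$ and summing over $v$ gives $-\psi'(s)\ge(\E X-sV)\psi(s)$.
Thus $\psi(s)\le\exp(-s\E X+s^2V/2)$. By Markov's inequality,
$\PP(X\le\E X-x)\le\exp(-sx+s^2V/2)$. Take $s=x/V$. \qed

\subsection{Proof of Lemma~\ref{lem:pop}}

Let $b=B_0\pi$, so that $p_i=n\rho_nb_{\tau(i)}$ and $|P|=n^2\rho_n\pi^\top b$. Let $S$
be the fixed row-stochastic matrix with entries $S_{kl}=(B_0)_{kl}\pi_l/b_k$. For
$\tau(i)=k$ and $\tau(j)=l$ we have $W_{ji}=S_{kl}/n_l$, and by induction
$(W^t)_{ji}=(S^t)_{kl}/n_l$. Therefore $Q_{ji}=f(S)_{kl}/n_l$, which is positive by
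assumption and hence of order $1/n$. Also
\begin{equation}\label{eq:Xi}
(M_0)_{ij}=(M_0)_{ji}=\log\Big\{\frac{2\pi^\top b}{\kappa\pi_lb_l}f(S)_{kl}\Big\}
=:\Xi_{kl}.
\end{equation}

It follows that two rows of $\Xi$ agree exactly when those rows of $f(S)$ agree. Since
$\pi_kb_kS_{kl}$ is symmetric in $k$ and $l$, the stochastic matrix $S$ is similar to a
symmetric matrix, and its eigenvalues lie in $[-1,1]$. The polynomial $f(x)/x^{t_L}$ has
positive, strictly decreasing coefficients. Pairing consecutive terms shows that it is
positive on $[-1,1]$. Hence $f(S)$ and $S$ have the same left kernel. So two rows of
$f(S)$ agree exactly when those rows of $S$ agree, that is, when those rows of $B_0$ are
proportional. \qed

\subsection{Proof of Lemma~\ref{lem:pert}}

Put $\eta=2\|E\|_\infty/\sigma_d(M)\le1/2$, and write $(M+E)\hat U=\hat U\hat\Lambda$
with $\hat\Lambda$ diagonal. As $E$ is symmetric, $\|E\|\le\|E\|_\infty$. Weyl's
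inequality $\sigma_d(M+E)\ge\sigma_d(M)-\|E\|$ then gives
$\|\hat\Lambda^{-1}\|\le2/\sigma_d(M)$. The eigenvector equation reads
\[
\hat U=UG+R,\qquad G=U^\top M\hat U\hat\Lambda^{-1},\qquad R=E\hat U\hat\Lambda^{-1},
\]
where $\|R\|\le\eta$ and $\|R\|_\ti\le\eta\|\hat U\|_\ti$. The singular values of $G$
are those of $UG=\hat U-R$, so they lie within $\eta$ of $1$. Replacing them by $1$
gives $H\in\mathbb{O}_d$ with $\|G-H\|\le\eta$. Then $x=\|\hat U-UH\|_\ti$ satisfies
\[
x\le\|U(G-H)\|_\ti+\|R\|_\ti\le\eta\|U\|_\ti+\eta(\|U\|_\ti+x).
\]
Hence $x\le4\eta\|U\|_\ti$, and we take $T=H^\top$. \qed

\subsection{Degree corrections and varying proportions}\label{app:dc}

Let $p_{ij}=\rho_n\theta_i\theta_j(B_0)_{\tau(i)\tau(j)}$, with $\theta_i\asymp1$
uniformly and $n_k\asymp n$, and keep the rest of Assumption~\ref{as}. Put
$m_k=\sum_{\tau(i)=k}\theta_i$ and $\pi^{(n)}_k=m_k/\sum_lm_l$. Write $\Xi(\pi)$ for the
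matrix \eqref{eq:Xi} as a function of $\pi$. Suppose that $\pi^{(n)}\to\pi$ and that
$\Xi(\pi^{(n)})$ has the same rank as $\Xi(\pi)$ for large $n$. The rank condition is
automatic if $\Xi(\pi)$ is invertible or $\pi^{(n)}=\pi$. We claim that
Theorems~\ref{th:lower}--\ref{th:main} hold as stated.

Indeed, \eqref{eq:P} is still true. With $S$ built from $\pi^{(n)}$, the computation in
Lemma~\ref{lem:pop} gives $(W^t)_{ji}=(S^t)_{kl}\theta_j/m_l$. The factor $\theta_j$
cancels against the one in $p_j$, so $M_0=Z\,\Xi(\pi^{(n)})Z^\top$. By continuity,
$Q_{ij}\asymp1/n$ and $\|M_0\|\lesssim n$, and rows of $\Xi(\pi^{(n)})$ that differ in
the limit stay a constant distance apart. By the rank condition,
$\sigma_d(\Xi(\pi^{(n)}))\gtrsim1$. These are the only properties of the population
matrices used above. \qed

\end{document}
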